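# On Best and Worst Numberings for Learning and Co-learning of Minimal Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Kinber and Wiehagen [12] compared several ways of finding the minimal program of a recursive function: erasing all other programs, erasing at least the incorrect ones, and making increasing or decreasing conjectures. We fix the criterion and ask which Kolmogorov numbering serves it best. Since Kolmogorov numberings are optimal only up to a constant, we allow a constant number of learners. We construct a numbering that is best for increasing conjectures and worst for decreasing ones. Its mirror image has the opposite properties. No numbering is best for both, although one numbering is worst for all four criteria. For erasing all other programs, all Kolmogorov numberings are equally good. For erasing the incorrect programs, every Kolmogorov numbering can be strictly improved, yet none reaches the power that increasing conjectures have in their worst numbering. We also characterize, without reference to a particular numbering, the classes learnable with monotone conjectures in some Kolmogorov numbering, and we settle two questions from [12].

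## 1 Introduction

Co-learning, introduced by Freivalds, Karpinski and Smith [8], identifies a function by erasing programs. Jain, Kinber and Wiehagen [12] (see also [11]) studied it when the least surviving program has to be the minimal one. The learner may be required to erase every other program (**MinCoAll**), at least the incorrect programs (**MinCoSuper**), or only incorrect programs. The last requirement is equivalent to learning with increasing conjectures (**MinIncEx**), whose dual is learning with decreasing conjectures (**MinDecEx**).

A Kolmogorov numbering is an optimal programming system as far as program length is concerned. Is there also an optimal programming system for a given style of learning? The question is particularly natural for the criteria of [12]. They depend on the order of the programs and on the presence of duplicates, neither of which is fixed by optimality of length.

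For a single machine the answer is negative for each of **MinCoSuper**, **MinIncEx** and **MinDecEx** (Corollary 2). However, optimality of length itself holds only up to a constant. We therefore allow a change of numbering to cost a constant number of machines, and call a numbering *best* for a criterion if finite teams learn in it everything that they learn in any Kolmogorov numbering. *Worst* is defined dually.

The criteria then behave in three different ways. Each monotone criterion has a best and a worst numbering, and these differ in power (Theorems 1–3). For **MinCoAll** the numbering does not matter (Theorem 4). For **MinCoSuper** there is a worst numbering, but not even a maximal one (Theorems 4 and 5). The number of machines that our best numberings need is optimal up to a constant factor (Theorem 9).

We also answer two questions of [12] about single machines. Some class is **MinIncEx**-identifiable in a Kolmogorov numbering and **MinCoSuper**-identifiable in no Gödel numbering (Theorem 6). No one class separates **MinCoSuper** from **MinCoAll** in all Kolmogorov numberings (Theorem 7).

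The closest earlier work is Freivalds' study of the ordering of Gödel numberings by identifiability of minimal programs in the limit [4, 5]. There a worst numbering exists because some Gödel numbering admits only finite classes. This cannot happen in a Kolmogorov numbering [5, 10]. Freivalds and Jain [7] prove separations that hold in every Kolmogorov numbering. Whether some optimal description methods are preferable to others is discussed in [1], for the complexity of strings. We know of no earlier results on extremal numberings for the four criteria above.

Several of our tools have precedents. Followers go back to Friedberg [9], and trees of bounded width are used for learning in [2]. Lemma 3 is an analogue for functions of Chaitin's bound on the number of short descriptions [3]. Letting the $r$-th machine choose the $r$-th of boundedly many candidates is Freivalds' device [5], also used in [12]. Learning nearly minimal programs from a bound on their size is studied in [6].

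## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers and $\mathcal R$ the set of total recursive functions. A *numbering* is a partial recursive function $\psi$ of two arguments, and $\psi_p$ is the function computed by program $p$. The least $\psi$-program for $f$ is $\mathrm{MinProg}_\psi(f)$.

We identify numbers with binary strings in length-lexicographic order and write $|p|$ for the length of $p$. There are $2^n$ programs of length $n$ and $2^n-1$ shorter ones. Expressions such as $0p$ and $1^dq$ denote concatenation. Let
$$K_\psi(f)=|\mathrm{MinProg}_\psi(f)|,$$
with value $\infty$ if $f$ has no $\psi$-program.

A numbering $\psi$ is a *Gödel numbering* if for each numbering $\nu$ there is an $h\in\mathcal R$ with $\psi_{h(p)}=\nu_p$ for all $p$. It is a *Kolmogorov numbering* if $h$ can always be chosen with $|h(p)|\le |p|+O(1)$. This is equivalent to the linear bound on $h$ used in [12]. For Kolmogorov numberings $\psi$ and $\eta$, the difference $K_\psi-K_\eta$ is bounded on $\mathcal R$.

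A *segment* $\sigma$ is a finite sequence of numbers, of length $\mathrm{lh}(\sigma)$. We write $f[t]=(f(0),\dots,f(t-1))$. For a segment or partial function $g$, the notation $\sigma\subseteq g$ means that $g$ extends $\sigma$. The result of appending $a$ to $\sigma$ is $\sigma\diamond a$, and $\sigma\diamond0^\infty$ is $\sigma$ continued by zeros.

For a numbering $\nu$, a Kolmogorov numbering $\psi$ and $d\in N$, define $\eta=\nu\oplus_d\psi$ by
$$\eta_{0p}=\nu_p,\qquad \eta_{1^{d+1}q}=\psi_q,$$
all other programs being nowhere defined. Then $\eta$ is a Kolmogorov numbering, and
$$K_\nu(f)\le K_\psi(f)+d\ \Longrightarrow\ \mathrm{MinProg}_\eta(f)=0\,\mathrm{MinProg}_\nu(f).\tag{1}$$

### 2.2 Criteria of Inference

A *machine* is a total recursive map from segments to $N\cup\{?\}$. Its outputs other than ? are called *conjectures* or, in co-learning, *erased* programs. What it has conjectured or erased *on* $\sigma$ includes its outputs on the prefixes of $\sigma$.

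**Definition 1** [12] Let $f\in\mathcal R$ and $p=\mathrm{MinProg}_\psi(f)$. A machine identifies $f$ in the sense of

- $\mathbf{MinCoAll}_\psi$ iff on $f$ it erases exactly the programs other than $p$;
- $\mathbf{MinCoSuper}_\psi$ iff on $f$ it erases every $q$ with $\psi_q\ne f$, and does not erase $p$;
- $\mathbf{MinIncEx}_\psi$ iff on $f$ it converges to $p$ and its conjectures are nondecreasing;
- $\mathbf{MinDecEx}_\psi$ iff on $f$ it converges to $p$ and its conjectures are nonincreasing;
- $\mathbf{MinFin}_\psi$ iff on $f$ it converges to $p$ and makes no other conjecture.

Each symbol also denotes the family of classes $\mathcal C\subseteq\mathcal R$ all of whose members are so identified by one machine.

Propositions 2 and 3 of [12] give
$$\mathbf{MinCoAll}_\psi\subseteq\mathbf{MinCoSuper}_\psi\subseteq\mathbf{MinIncEx}_\psi,\qquad \mathbf{MinIncEx}_\psi\cap\mathbf{MinDecEx}_\psi=\mathbf{MinFin}_\psi.\tag{2}$$
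As in [12], we fix an effective list $\mathbf M_0,\mathbf M_1,\dots$ of machines that contains a witness for every identifiable class. It is obtained by delayed simulation.

For a family $\mathbf I$, let $\mathbf I^\cup$ consist of the finite unions of members of $\mathbf I$. These are the classes identified by a finite *team*, at least one member of which must succeed on each function [13].

**Definition 2** A Kolmogorov numbering $\psi$ is *best* for the criterion $\mathbf I$ iff $\mathbf I^\cup_\eta\subseteq\mathbf I^\cup_\psi$ for every Kolmogorov numbering $\eta$. It is *worst* for $\mathbf I$ iff $\mathbf I^\cup_\psi\subseteq\mathbf I^\cup_\eta$ for every such $\eta$.

### 2.3 Covering and Counting

A *tree* is a set of nonempty segments closed under nonempty prefixes. Its *width* is the largest size of a pairwise incompatible subset. A total function is a *branch* if all its nonempty initial segments lie in the tree.

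**Lemma 1** From an r.e. index of a tree of finite width $w$ one can effectively enumerate at most $w$ segments $s_0,s_1,\dots$, called *seeds*, together with programs for partial functions $g_0,g_1,\dots$, such that:

(a) $s_i\subseteq g_i$, and $s_j\not\subseteq g_i$ for $j>i$;

(b) the total functions among the $g_i$ are exactly the branches, each occurring once.

PROOF. Enumerate the tree without repetition, each segment after its nonempty proper prefixes. The parts of the $g_i$ defined so far will always be the maximal segments enumerated so far.

Suppose $\sigma\diamond a$ appears. If $\sigma$ is the current part of some $g_i$, extend that part to $\sigma\diamond a$. Otherwise start a new function, with seed and current part $\sigma\diamond a$. In this case the seed is incompatible with the current parts of all earlier functions. This gives (a). It also shows that the functions are distinct and that there are at most $w$ of them.

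A total $g_i$ is clearly a branch. Conversely, let $f$ be a branch and let $i(t)$ be the index of the function that receives $f[t]$. Then $i(t+1)$ is either $i(t)$ or a new, larger index. So $i(t)$ has a final value $i$, and $g_i=f$. ∎

**Lemma 2** Let $\psi$ be a Kolmogorov numbering and $\theta$ a numbering. Let $A_{n,d}$ be uniformly r.e. sets with $\mathrm{card}(A_{n,d})\le2^{n-d}$. Then
$$(\exists d)(\forall n)(\forall p\in A_{n,d})[\theta_p\in\mathcal R\Rightarrow K_\psi(\theta_p)<n].$$

PROOF. If $w$ is the $r$-th string of its length, let $\nu_{1^e0w}$ wait for the $r$-th element $p$ enumerated into $A_{|w|+2e,\,2e}$ and then simulate $\theta_p$. For $p\in A_{n,2e}$, the function $\theta_p$ thus has a $\nu$-program of length $n-e+1$. Choose $c$ with $K_\psi\le K_\nu+c$, and take $d=2(c+2)$. ∎

**Lemma 3** For each Kolmogorov numbering $\psi$ there is a $w$ such that every $f\in\mathcal R$ has fewer than $w$ programs of length $K_\psi(f)$ in $\psi$.

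PROOF. Consider the tree of nonempty segments that are extended by $\psi_p$ for at least $2^d$ programs $p$ of length $n$. It is r.e., uniformly in $n$ and $d$, and has width at most $2^{n-d}$. Let $A_{n,d}$ be the set of programs that Lemma 1 supplies for it. By Lemma 2 there is a $d$ such that, for all $n$, every branch $f$ of this tree has $K_\psi(f)<n$. Take $w=2^d$. ∎

## 3 Definitions of Three Numberings

Fix a Kolmogorov numbering $\varphi$ and put $K(f)=K_\varphi(f)+3$. For $n\ge3$, let $T_n$ be the tree of nonempty segments extended by some $\varphi_i$ with $|i|\le n-3$. Its width is less than $2^{n-2}$. By the pigeonhole principle, its branches are the $f\in\mathcal R$ with $K(f)\le n$.

A *slot* is a program beginning with 0. The slots of length $n$ form an interval of $2^{n-1}$ numbers.

**Definition 3** The numberings $\lambda$, $\rho$ and $\mu$ are defined as follows. In each of them, program $111i$ computes $\varphi_i$. For each $n\ge3$, apply Lemma 1 to $T_n$. Whenever a function $g_j$ is started, choose an unused slot $q$ of length $n$ and let it compute $g_j$. We call $q$ a *follower* and put $\mathrm{seed}(q)=s_j$. The slot chosen is

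- for $\lambda$, the least unused one;
- for $\rho$, the greatest unused one;
- for $\mu$, the least unused one which, for each $e\le n-4$, differs by at least $2^{n-e-4}$ from the last conjecture of $\mathbf M_e$ on $s_j$, if there is such a conjecture.

All remaining programs are nowhere defined.

The choice for $\mu$ is always possible. Fewer than $2^{n-2}$ slots are used, and fewer than $\sum_e2^{n-e-3}\le 2^{n-2}$ are excluded. Lemma 1 immediately gives the following.

**Proposition 1** Each $\theta\in\{\lambda,\rho,\mu\}$ is a Kolmogorov numbering, with these properties.

(a) A function $f\in\mathcal R$ is computed by exactly one slot of each length $n\ge K(f)$. The one of length $K(f)$ is $\mathrm{MinProg}_\theta(f)$. In particular, $K_\theta=K$ on $\mathcal R$.

(b) Every follower $q$ has $\mathrm{seed}(q)\subseteq\theta_q$. If $q'$ is a follower of the same length created later, then $\mathrm{seed}(q')\not\subseteq\theta_q$.

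Finding a minimal program involves finding its length, and finding the program once its length is known. We name these two tasks.

**Definition 4** $\mathcal C\in\mathbf{Below}$ *with error* $k$ iff some machine, on each $f\in\mathcal C$, makes nondecreasing conjectures and converges to a number differing from $K(f)$ by at most $k$. We write $\mathcal C\in\mathbf{Below}$ if this holds for some $k$. The family $\mathbf{Above}$ is defined in the same way with nonincreasing conjectures.

Neither family depends on the choice of $\varphi$.

**Definition 5** $\mathcal C\in\mathbf{MinLen}_\psi$ iff there is an algorithm $F$ of the following kind. It receives $n$, reads values $f(0),f(1),\dots$ in order, and, if it halts, outputs a program $F(n,f)$ of length $n$. For $f\in\mathcal C$ we require $F(K_\psi(f),f)=\mathrm{MinProg}_\psi(f)$.

## 4 Results

### 4.1 Best Numberings for Monotone Conjectures

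**Theorem 1** For every Kolmogorov numbering $\psi$,
$$\mathbf{MinIncEx}_\psi\subseteq\mathbf{Below}\subseteq\mathbf{MinIncEx}^\cup_\lambda,\qquad \mathbf{MinDecEx}_\psi\subseteq\mathbf{Above}\subseteq\mathbf{MinDecEx}^\cup_\rho.$$
For a class with error $k$, a team of $2k+1$ machines suffices. In particular, $\lambda$ is best for **MinIncEx** and $\rho$ is best for **MinDecEx**.

PROOF. For the first inclusion of each chain, replace every conjecture by its length.

Given a machine $\mathbf L$, define $\widehat{\mathbf L}$ as follows. If $\mathbf L(f[t])=\ell$, run the construction of the $\lambda$-followers of length $\ell$ for $t$ steps. Among those whose seed is a prefix of $f[t]$, output the one created last. Output ? if there is none or if $\mathbf L(f[t])={?}$.

Suppose that $\mathbf L$ is nondecreasing on $f$ and converges to some $n\ge K(f)$. Then $\widehat{\mathbf L}$ is nondecreasing on $f$, because longer programs are larger and, within one length, later $\lambda$-followers are larger. By Proposition 1, $\widehat{\mathbf L}$ converges to the slot of length $n$ that computes $f$.

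Now let $\mathcal C\in\mathbf{Below}$ with error $k$. For $-k\le a\le k$, let $\mathbf L_a$ add $a$ to each conjecture of the witness, replacing negative results by 0. For every $f\in\mathcal C$, some $\mathbf L_a$ converges to $K(f)$, and then $\widehat{\mathbf L}_a$ identifies $f$.

The proof for $\mathbf{Above}$ is the same, since later $\rho$-followers of one length are smaller. ∎

### 4.2 Worst Numberings for Monotone Conjectures

**Lemma 4** $(\forall\text{ Kolmogorov numberings }\psi,\eta)[\mathbf{MinLen}^\cup_\psi=\mathbf{MinLen}^\cup_\eta]$.

PROOF. Let $F$ witness $\mathcal C\in\mathbf{MinLen}_\psi$, and let $K_\psi$ and $K_\eta$ differ by at most $k$. For a program $p$ of length $n$, run $F$ on $n$ and $\psi_p$. If it halts with output $p$, let $\sigma_p$ be the segment it has read, and put
$$X_p=\{q\mid |q|\le n+k\ \wedge\ \sigma_p\subseteq\eta_q\}.$$
Otherwise $X_p=\emptyset$. These sets are uniformly r.e.

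Since $F$ is deterministic, distinct programs of length $n$ have incompatible segments $\sigma_p$. Their sets $X_p$ are therefore disjoint. Hence
$$A_{n,d}=\{p\mid |p|=n\ \wedge\ \mathrm{card}(X_p)\ge2^{d+k+1}\}$$
has at most $2^{n-d}$ elements. By Lemma 2, $\mathrm{card}(X_p)$ is bounded as $p$ ranges over the minimal $\psi$-programs of total functions.

If $f\in\mathcal C$ and $p=\mathrm{MinProg}_\psi(f)$, then $\mathrm{MinProg}_\eta(f)\in X_p$. Split $\mathcal C$ according to $a=K_\eta(f)-K_\psi(f)$ and the position $r$ of $\mathrm{MinProg}_\eta(f)$ in the enumeration of $X_p$. There are finitely many parts. The part $(a,r)$ is in $\mathbf{MinLen}_\eta$: given $n$ and $f$, wait for the $r$-th element of $X_{F(n-a,f)}$ and output it if its length is $n$. ∎

We write $\mathbf{Len}$ for this common family.

**Lemma 5** For every Kolmogorov numbering $\psi$,
$$\mathbf{Below}\cap\mathbf{Len}\subseteq\mathbf{MinIncEx}^\cup_\psi,\qquad\mathbf{Above}\cap\mathbf{Len}\subseteq\mathbf{MinDecEx}^\cup_\psi.$$

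PROOF. By Lemma 4 and by shifting conjectures as in Theorem 1, we can split the class into finitely many parts with the following property. On each part, one monotone machine $\mathbf L$ converges to $K_\psi(f)$ exactly, and one algorithm $F$ witnesses $\mathbf{MinLen}_\psi$.

On $f[t]$, output $F(\mathbf L(f[t]),f)$ if this computation halts within $t$ steps having read only $f[t]$. Output ? otherwise. The resulting machine conjectures at most one program of each length. So it is monotone in the same direction as $\mathbf L$, and it converges to $\mathrm{MinProg}_\psi(f)$. ∎

**Theorem 2** The numberings $\rho$ and $\mu$ are worst for **MinIncEx**, and $\lambda$ and $\mu$ are worst for **MinDecEx**. Moreover,
$$\mathbf{MinIncEx}^\cup_\mu=(\mathbf{Below}\cap\mathbf{Len})^\cup,\qquad\mathbf{MinDecEx}^\cup_\mu=(\mathbf{Above}\cap\mathbf{Len})^\cup.$$

PROOF. By Theorem 1 and Lemma 5, it suffices to show in each of the four cases that an identifiable class is in $\mathbf{Len}$.

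Let $\mathbf M$ witness $\mathcal C\in\mathbf{MinIncEx}_\rho$. Let $F(n,f)$ search for a follower $q$ of length $n$ such that $\mathbf M$ conjectures $q$ on $f$ and $\mathrm{seed}(q)\subseteq f$. Suppose $f\in\mathcal C$, $p=\mathrm{MinProg}_\rho(f)$ and $n=|p|$. The search halts, because $p$ qualifies. Its result $q$ satisfies $q\le p$, because $\mathbf M$ is nondecreasing. By Proposition 1(b), $q$ was not created after $p$, so $q\ge p$. Thus $q=p$. Reversing the inequalities handles $\mathbf{MinDecEx}_\lambda$.

Now let $\mathbf M_e$ witness $\mathcal C\in\mathbf{MinIncEx}_\mu$ or $\mathcal C\in\mathbf{MinDecEx}_\mu$, and let $f\in\mathcal C$. Call a follower $q$ *confirmed at* $t$ if
$$\mathbf M_e(f[t])=q\quad\text{and}\quad\mathrm{seed}(q)\subseteq f[t]\subseteq\mu_q.$$
The confirmed followers can be enumerated from $f$, and they include $\mathrm{MinProg}_\mu(f)$.

Let $q$ and $q'$ have length $n\ge e+4$ and be confirmed at $t$ and $t'$, with $q'$ created later. Write $\mathrm{seed}(q')=f[u]$. Proposition 1(b) gives $t<u\le t'$. By monotonicity, the last conjecture of $\mathbf M_e$ on $f[u]$ lies between $q$ and $q'$. The rule for choosing $q'$ now shows that $q$ and $q'$ differ by at least $2^{n-e-4}$.

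Hence at most $2^{e+3}$ followers of length $n$ are confirmed. For $n<e+4$ this bound is trivial. For $1\le r\le2^{e+3}$, let $F_r(n,f)$ be the $r$-th confirmed follower of length $n$ to be enumerated. These algorithms witness $\mathcal C\in\mathbf{Len}$. ∎

To separate the best numberings from the worst, we use functions that announce their own complexity. Let
$$\mathcal D_k=\{f\in\mathcal R\mid f(0)-k\le K(f)\le f(0)+k\}.$$
This class is in both $\mathbf{Below}$ and $\mathbf{Above}$ with error $k$. The next lemma will also be used in Section 5.

**Lemma 6** There is a constant $c$ with the following property. For all $m,a_0,\dots,a_m\in N$ and every r.e. predicate $E$, there are $f\in\mathcal R$ and $j\le m$ such that, with $n=f(0)$:

(a) $f$ is zero almost everywhere, and $K(f)$ differs from $n+a_j$ by at most $c$;

(b) if $j>0$, then $E(n,j,\sigma)$ holds for some $\sigma$ with $\sigma\diamond1\subseteq f$;

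(c) if $j<m$, then $E(n,j+1,f[t])$ fails for all large $t$.

PROOF. We build one numbering $\nu$ for all choices of $m,a_0,\dots,a_m$ and an index of $E$. To each choice effectively assign an $n\ge1$ with $2^{n-1}>m$, keeping the intervals $[n,n+\max_j a_j]$ pairwise disjoint. For each choice, start with $\sigma=(n)$ and $j=0$, and repeat the following stage.

*Begin stage.*

1. Let an unused $\nu$-program of length $n+a_j$ compute $f=\sigma\diamond0^\infty$. Dovetail steps 2 and 3 until one of them succeeds.
2. Search for $q$ and $a$ with $|q|<n+a_j-1$ and $\sigma\diamond a\subseteq\lambda_q$. On success, replace $\sigma$ by $\sigma\diamond(a+1)$.
3. If $j<m$, search for $t\ge\mathrm{lh}(\sigma)$ with $E(n,j+1,f[t])$. On success, replace $\sigma$ by $f[t]\diamond1$ and increase $j$ by one.

*End stage.*

A program found in step 2 is incompatible with all later values of $\sigma$, so it is found only once. Step 3 succeeds at most $m$ times. Thus at most $2^{\ell-1}+m\le2^\ell$ programs of any length $\ell$ are needed, and there is a last stage, which never ends.

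Take $f$ and $j$ from that stage. The failure of step 2 gives $K(f)\ge n+a_j-1$. Any $c\ge1$ with $K\le K_\nu+c$ then gives (a). The last success of step 3 gives (b), and its failure in the last stage gives (c). ∎

**Theorem 3** $\mathbf{MinIncEx}^\cup_\rho\subsetneq\mathbf{MinIncEx}^\cup_\lambda$ and $\mathbf{MinDecEx}^\cup_\lambda\subsetneq\mathbf{MinDecEx}^\cup_\rho$. No Kolmogorov numbering is best for both criteria.

PROOF. Let $c$ be as in Lemma 6. We first show that $\mathcal D_c\notin\mathbf{MinFin}^\cup_\psi$ for every Kolmogorov numbering $\psi$.

Suppose a team of $m$ machines identifies $\mathcal D_c$ in this sense. Take all $a_j=0$. Let $E(n,j,\sigma)$ say that at least $j$ members have conjectured on $\sigma$ a program that converges, at some $x\le\mathrm{lh}(\sigma)$, to a value other than $(\sigma\diamond1)(x)$. Lemma 6 gives $f\in\mathcal D_c$ and $j$. By (b), at least $j$ members make conjectures on $f$ that contradict $f$. A further member identifies $f$, so $j<m$. For large $t$ its conjecture contradicts $f[t]\diamond1$, because $f(t)=0$. So $E(n,j+1,f[t])$ holds for all large $t$, contrary to (c).

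If $\mathcal D_c$ were in $\mathbf{Len}$, splitting it further by $K(f)-f(0)$ would put it in $\mathbf{MinFin}^\cup_\lambda$. So $\mathcal D_c\notin\mathbf{Len}$, and Theorems 1 and 2 give both proper inclusions.

If $\psi$ were best for both criteria, $\mathcal D_c$ would be a finite union of $\mathbf{MinIncEx}_\psi$ classes and also of $\mathbf{MinDecEx}_\psi$ classes. Intersecting the parts and applying (2) would give $\mathcal D_c\in\mathbf{MinFin}^\cup_\psi$. ∎

### 4.3 Co-learning

**Lemma 7** $(\forall\text{ Kolmogorov numbering }\psi)[\mathbf{MinCoSuper}_\psi\subseteq\mathbf{Below}\cap\mathbf{Len}]$.

PROOF. Membership in $\mathbf{Below}$ follows from (2) and Theorem 1. Take $w$ from Lemma 3. For $1\le r<w$, let $F_r(n,f)$ run the given co-learner on $f$ until fewer than $w$ programs of length $n$ remain, and output the $r$-th of them, if it exists. If $f$ is identified and $n=K_\psi(f)$, then this moment comes and the minimal program is among those remaining. ∎

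**Theorem 4** For every Kolmogorov numbering $\psi$ and every $\theta\in\{\lambda,\rho,\mu\}$,
$$\mathbf{MinCoAll}^\cup_\psi=\mathbf{MinCoAll}^\cup_\theta=\mathbf{MinCoSuper}^\cup_\theta.$$
Hence every Kolmogorov numbering is both best and worst for **MinCoAll**, and $\lambda,\rho,\mu$ are worst for **MinCoSuper**.

PROOF. Let $\mathcal C\in\mathbf{MinCoAll}_\psi$ and let $\eta$ be any Kolmogorov numbering. From $f\in\mathcal C$ we can enumerate $N-\{K_\psi(f)\}$, by listing the lengths at which all programs have been erased. By Lemma 7, we can split $\mathcal C$ into finitely many parts, on each of which $K_\eta-K_\psi$ is constant and one algorithm $F$ witnesses $\mathbf{MinLen}_\eta$.

On such a part we can enumerate $N-\{K_\eta(f)\}$. Erase all programs of these lengths. Also run $F(n,f)$ for every $n$ and, whenever it halts, erase the other programs of length $n$. Exactly $\mathrm{MinProg}_\eta(f)$ survives. Since $\psi$ and $\eta$ were arbitrary, the first equality follows.

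Next let $\mathbf M$ witness $\mathcal C\in\mathbf{MinCoSuper}_\theta$. For a program $p$ and $n>|p|$, feed $\theta_p$ to $\mathbf M$ until exactly one slot of length $n$ remains. If this happens, call that slot $G(p,n)$. The sets
$$A_{n,d}=\{G(p,n)\mid |p|<n-d\ \wedge\ G(p,n)\text{ is defined}\}$$
satisfy the hypothesis of Lemma 2. So for some $d$, the r.e. set $A=\bigcup_nA_{n,d}$ contains no minimal $\theta$-program of a total function.

For $0\le r\le d$, let $\mathbf M'_r$ erase everything that $\mathbf M$ erases, all members of $A$, and all programs that are not slots of length congruent to $r$ modulo $d+1$.

Let $f\in\mathcal C$, $p=\mathrm{MinProg}_\theta(f)$ and $r\equiv|p|\pmod{d+1}$. Then $\mathbf M'_r$ does not erase $p$. Any other survivor $q$ is a slot computing $f$, so $|q|\ge|p|+d+1$ by Proposition 1(a). The other slots of length $|q|$ are incorrect, and $\mathbf M$ erases them on $\theta_p=f$. Thus $q=G(p,|q|)\in A$, a contradiction. So $\mathbf M'_r$ identifies $f$ in the sense of $\mathbf{MinCoAll}_\theta$.

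The remaining assertions follow from (2). ∎

It is conjectured in [12] that **MinCoAll** and **MinCoSuper** differ in every Kolmogorov numbering. That conjecture concerns single machines. Theorem 4 shows that its analogue for finite teams is false.

**Theorem 5** For every Kolmogorov numbering $\psi$ there is a Kolmogorov numbering $\eta$ such that
$$\mathbf{MinCoSuper}_\psi\subseteq\mathbf{MinCoSuper}_\eta\quad\text{and}\quad\mathbf{MinCoSuper}_\eta-\mathbf{MinCoSuper}^\cup_\psi\ne\emptyset.$$

PROOF. The idea is that a successful co-learner must eventually erase every short program that has not produced the value $f(0)$. We offer many possible values of $f(0)$, and create new functions at a value that few programs have produced so far. A total numbering $\tau$ reserves programs for all these values in advance. A partial numbering $\nu$ waits for the choice, and so forces the minimal $\psi$-programs to be short.

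Let $z$ range over codes of tuples $(b,e_1,\dots,e_m)$ with $m\ge1$. The *team* of $z$ is $\mathbf M_{e_1},\dots,\mathbf M_{e_m}$. Put $k=2^{b+3}$ and $J=2km+1$. Effectively assign lengths $2\le n_1<\dots<n_J$ to $z$, so that the first length assigned to the next code exceeds $n_J+b+3$.

Fix $z$. Let $i$ range over the $k$ strings of length $b+3$, and $x$ over the strings of length $n_J$. A program $q$ is *committed to $i$ at time $s$* if $\psi_q(0)$ converges to $\langle z,i\rangle$ within $s$ steps.

Suppose $\sigma(0)=\langle z,i\rangle$. A team member is *spent on* $\sigma$ if every program of length at most $n_J+b$ has been erased by it on $\sigma$ or is committed to $i$ at time $\mathrm{lh}(\sigma)$. This property is decidable and is preserved when $\sigma$ is extended.

*Definition of total functions $g_{i,x}$.*

Put $g_{i,x}(0)=\langle z,i\rangle$. Stage $s\ge1$ defines all values $g_{i,x}(s)$. They are 0 unless step 2 below says otherwise. The stages are grouped into rounds, and round 1 begins at stage $s_1=1$.

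*Begin round $j$, at stage $s_j$.*

1. Choose $i_j$ such that fewer than $2^{n_j-2}$ programs of length at most $n_j+b$ are committed to $i_j$ at time $s_j$. This is possible because there are fewer than $2^{n_j+b+1}$ such programs and $2^{b+3}$ values of $i$.
2. For every $x$, let $g_{i_j,x}(s_j)$ be the string of the first $n_j$ bits of $x$.
3. Begin round $j+1$ at the first stage $s>s_j$, if any, at which the following holds: for at least half of all $x$, more members are spent on $g_{i_j,x}[s]$ than on $g_{i_j,x}[s_j]$.

*End round $j$.*

For each $i$, average over $x$ the number of members spent on $g_{i,x}[s]$, and add these averages. The sum is nondecreasing in $s$, is at most $km$, and grows by at least $1/2$ in each completed round. Hence at most $2km=J-1$ rounds are completed. The construction is therefore well defined and has a last round.

For $1\le j\le J$ and $|u|=n_j$, put $\tau_{iu}=g_{i,u0\cdots0}$. Let $\nu_u$ wait for round $j$ to begin and then simulate $\tau_{i_ju}$. Do this for all $z$. The remaining $\tau$-programs compute the zero function, and the remaining $\nu$-programs are nowhere defined. Then $\tau$ is a total numbering.

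The single numbering $\nu$ serves all values of $b$. We may thus now fix $b$ with $K_\psi\le K_\nu+b$. Put
$$\eta=\tau\oplus_{b+5}\psi,\qquad\mathcal C=\{f\in\mathcal R\mid K_\tau(f)\le K_\psi(f)+b+5\}.$$

Since $\tau$ is total, a machine reading $f$ can erase all $0p$ with $\tau_p\ne f$. If it also erases all programs not beginning with 0, it witnesses $\mathcal C\in\mathbf{MinCoSuper}_\eta$, by (1).

Given a $\mathbf{MinCoSuper}_\psi$-learner, we can erase the incorrect programs $0p$, the programs $1^{b+6}q$ for which it erases $q$, and all programs of neither form. This proves $\mathbf{MinCoSuper}_\psi\subseteq\mathbf{MinCoSuper}_\eta$.

Suppose that a team witnesses $\mathcal C\in\mathbf{MinCoSuper}^\cup_\psi$, and let $z$ code $b$ and this team. Let $j$ be the last round for $z$, and write $i=i_j$ and $n=n_j$. The function $g_{i,x}$ depends only on the first $n$ bits $u$ of $x$; call it $f_u$. The $2^n$ functions $f_u=\tau_{iu}=\nu_u$ are distinct and satisfy $K_\psi(f_u)\le n+b$. We discard $u$ in three cases.

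(i) $K_\psi(f_u)<n-2$. This holds for fewer than $2^{n-2}$ strings $u$.

(ii) $\mathrm{MinProg}_\psi(f_u)$ is committed to $i$ at time $s_j$. By step 1, this holds for fewer than $2^{n-2}$ strings.

(iii) Some member is spent on an initial segment of $f_u$, but not on $f_u[s_j]$. Since round $j$ is never completed, this holds for fewer than $2^{n-1}$ strings.

Some $u$ remains. As (i) fails, $K_\tau(f_u)\le n+b+3\le K_\psi(f_u)+b+5$. So $f_u\in\mathcal C$, and some member identifies it. This member eventually erases each incorrect program, while each correct program is eventually committed to $i$. Hence it becomes spent on $f_u$. As (iii) fails, it is already spent on $f_u[s_j]$. As (ii) fails, it has erased $\mathrm{MinProg}_\psi(f_u)$, a contradiction. ∎

Theorems 4 and 5, together with Lemmas 5 and 7, compare the criteria across different numberings.

**Corollary 1** For all Kolmogorov numberings $\psi$ and $\eta$,
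$$\mathbf{MinCoAll}^\cup_\eta\subseteq\mathbf{MinCoSuper}^\cup_\psi\subsetneq\mathbf{MinIncEx}^\cup_\eta.$$
The first inclusion is an equality for some $\psi$ and is proper for others.

### 4.4 Miscellaneous

The next theorem shows that the gap in Corollary 1 remains even if the co-learners may choose any Gödel numbering. It answers the question at the end of Section 4.4 of [12].

**Theorem 6** There is a class $\mathcal C$ such that

(a) $(\exists\text{ Kolmogorov numbering }\psi)[\mathcal C\in\mathbf{MinIncEx}_\psi]$;

(b) $(\forall\text{ Kolmogorov numbering }\psi)[\mathcal C\in\mathbf{MinIncEx}^\cup_\psi]$;

(c) $(\forall\text{ Gödel numbering }\eta)[\mathcal C\notin\mathbf{MinCoSuper}^\cup_\eta]$.

PROOF. Arrange all programs in a forest. Those of length $2z$ are roots with *label* $z$. Those of length $2v+1$ are the children of program $v$ and inherit its label. A child is longer than its parent.

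Interpret $z$ as coding a team of $m$ machines, an index of a numbering $\eta$, and an index of a partial recursive function $h$. Let $B_z$ be the maximum of $h(p)$ over the finitely many $p$ of label $z$ and depth at most $m$. It is undefined if one of these values diverges.

A team member is *blocked at* $\sigma$ if $B_z$ is defined and each $q\le B_z$ has been erased by that member on $\sigma$ or satisfies $\sigma\diamond0\subseteq\eta_q$. This is an r.e. property. It has the following consequence.

(∗) A member blocked at $\sigma$ does not $\mathbf{MinCoSuper}_\eta$-identify any $f$ such that $\mathrm{MinProg}_\eta(f)\le B_z$ and $\sigma\diamond a\subseteq f$ for some $a>0$.

We define segments $\alpha_p$ and sets $S_p$ of team members. For a root $p$, let $\alpha_p=(p+1)$ and $S_p=\emptyset$. Whenever $\alpha_v$ has been defined, let $\nu_v=\alpha_v\diamond0^\infty$, and search for $t\ge\mathrm{lh}(\alpha_v)$ and a member $\mathbf M\notin S_v$ blocked at $\nu_v[t]$. On success, put
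$$\alpha_p=\nu_v[t]\diamond(p+1),\qquad S_p=S_v\cup\{\mathbf M\}$$
for every child $p$ of $v$. If $\alpha_p$ is never defined, then $\nu_p$ is nowhere defined.

The nonzero values of a total $\nu_p$ are, in order, the numbers $v+1$ for $v$ on the path from the root to $p$. In particular, the total functions $\nu_p$ are distinct. Let
$$\mathcal C=\{\nu_p\mid\nu_p\in\mathcal R\ \wedge\ K(\nu_p)\ge|p|\},\qquad\psi=\nu\oplus_0\lambda.$$

By (1), $\mathrm{MinProg}_\psi(\nu_p)=0p$ for $\nu_p\in\mathcal C$. The machine that conjectures $0v$ when the last nonzero value seen is $v+1$ proves (a). On $\mathcal C$ it conjectures at most one program of each length. So $\mathcal C\in\mathbf{Below}\cap\mathbf{Len}$, and Lemma 5 gives (b).

Suppose a team of $m$ machines refutes (c) in a Gödel numbering $\eta$. Let $z$ code this team, $\eta$, and a recursive translation $h$ from $\nu$ to $\eta$. Among any $2^n$ distinct recursive functions, one has $K\ge n$. Hence some root $p_0$ of label $z$ has $\nu_{p_0}\in\mathcal C$.

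Suppose $p_j$ has label $z$ and depth $j\le m$, and $\nu_{p_j}\in\mathcal C$. Then $\mathrm{MinProg}_\eta(\nu_{p_j})\le B_z$. By (∗), none of the $j$ members of $S_{p_j}$ identifies $\nu_{p_j}$. Some other member does, so $j<m$. That member is blocked at $\nu_{p_j}[t]$ for all large $t$. Thus the search at $p_j$ succeeds and, by counting again, some child $p_{j+1}$ has $\nu_{p_{j+1}}\in\mathcal C$. By induction we reach $j=m$, a contradiction. ∎

Section 4.1 of [12] asks whether its separations can be witnessed by the same class in all Kolmogorov numberings. For **MinCoSuper** and **MinCoAll** this is impossible.

**Theorem 7** With $\psi$ ranging over the Kolmogorov numberings,
$$\bigcap_\psi\mathbf{MinCoSuper}_\psi=\bigcap_\psi\mathbf{MinCoAll}_\psi.$$

PROOF. One inclusion is in (2). Let $\mathcal C$ belong to the left side and fix $\psi$. By (2), some $\mathbf M$ converges to $\mathrm{MinProg}_\psi(f)$ on each $f\in\mathcal C$. Put $\nu_p(x)=\psi_p(x)$ if there is a $t>x$ such that $\psi_p[t]$ is defined and $\mathbf M(\psi_p[t])=p$. Otherwise $\nu_p(x)$ is undefined.

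The only $\nu$-program for $f\in\mathcal C$ is $\mathrm{MinProg}_\psi(f)$. Let $\eta=\nu\oplus_0\psi$. By (1), a $\mathbf{MinCoSuper}_\eta$-learner for $\mathcal C$ erases $0p$ on $f$ exactly when $p\ne\mathrm{MinProg}_\psi(f)$. Erasing these $p$ shows that $\mathcal C\in\mathbf{MinCoAll}_\psi$. ∎

## 5 A Characterization of Monotone Identification

We now characterize what a single monotone machine can learn when the Kolmogorov numbering may be chosen to suit the class. It is necessary and sufficient that the complexity of the functions can be approximated monotonically, up to an additive constant.

**Theorem 8** For every $\mathcal C\subseteq\mathcal R$:

(a) $\mathcal C\in\mathbf{Below}$ iff $(\exists\text{ Kolmogorov numbering }\psi)[\mathcal C\in\mathbf{MinIncEx}_\psi]$;

(b) $\mathcal C\in\mathbf{Above}$ iff $(\exists\text{ Kolmogorov numbering }\psi)[\mathcal C\in\mathbf{MinDecEx}_\psi]$.

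For a class with error $k$, one can choose $\psi$ with $K\le K_\psi\le K+2k+1$ on $\mathcal R$.

PROOF. ($\Leftarrow$) This is part of Theorem 1.

($\Rightarrow$) Let $\mathbf L$ witness $\mathcal C\in\mathbf{Below}$ with error $k$, and let $\mathbf L_k$ add $k$ to its conjectures. For a slot $q$, put $\nu_q(x)=\lambda_q(x)$ if there is a $t>x$ such that $\lambda_q[t]$ is defined and $\mathbf L_k(\lambda_q[t])=|q|$. All other values of $\nu$ are undefined. Let $\psi=\nu\oplus_{2k}\lambda$. A total $\nu_q$ equals $\lambda_q$, which gives the bounds on $K_\psi$.

On $f\in\mathcal C$, the machine $\mathbf L_k$ converges to some $n$ with $K(f)\le n\le K(f)+2k$. The only $\nu$-program for $f$ is the slot $q$ of length $n$ with $\lambda_q=f$. By (1), $\mathrm{MinProg}_\psi(f)=0q$. The machine $\widehat{\mathbf L}_k$ from Theorem 1 converges to $q$ with nondecreasing conjectures. Prefixing these with 0 proves (a). For (b), use $\rho$ in place of $\lambda$. ∎

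Finally, we show that teams cannot be dispensed with in Theorem 1.

**Theorem 9** For every Kolmogorov numbering $\psi$ there is a $c'$ such that, for all $m\ge1$, the class $\mathcal D_{c'm}$ is neither a union of $m$ classes from $\mathbf{MinIncEx}_\psi$ nor a union of $m$ classes from $\mathbf{MinDecEx}_\psi$.

PROOF. Enlarge the constant $c$ of Lemma 6 so that part (a) of that lemma holds for $K_\psi$ as well as for $K$. Put $c'=3c+1$.

Suppose that a team of $m$ machines $\mathbf{MinIncEx}_\psi$-identifies $\mathcal D_{c'm}$. Let $a_j=(2c+1)(m-j)$. Let $E(n,j,\sigma)$ say that at least $j$ members have conjectured on $\sigma$ a program of length greater than $n+a_j+c$. Lemma 6 gives $f\in\mathcal D_{c'm}$ and $j$.

By Lemma 6(b), at least $j$ members conjecture on $f$ a program of length greater than $n+a_j+c\ge K_\psi(f)$. They all fail on $f$. A further member succeeds, so $j<m$. Its final conjecture has length at least
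$$n+a_j-c>n+a_{j+1}+c.$$
Hence $E(n,j+1,f[t])$ holds for all large $t$, contrary to Lemma 6(c).

For **MinDecEx**, take $a_j=(2c+1)j$ and count conjectures of length less than $n+a_j-c$. The same argument applies, because $n+a_j+c<n+a_{j+1}-c$. ∎

**Corollary 2** Let $\mathbf I$ be **MinCoSuper**, **MinIncEx** or **MinDecEx**. Then
$$(\forall\text{ Kolmogorov numbering }\psi)(\exists\text{ Kolmogorov numbering }\eta)[\mathbf I_\eta-\mathbf I_\psi\ne\emptyset].$$

PROOF. Apply Theorem 5 for **MinCoSuper**. For the other two criteria, apply Theorem 9 with $m=1$ and then Theorem 8. ∎

These results also determine the cost of moving to a best numbering. Suppose $\eta$ is a Kolmogorov numbering and $K_\eta$ differs from $K$ by at most $k$. By Theorem 1, each increasing learner for $\eta$ can be replaced by $2k+1$ increasing learners for $\lambda$. By Theorems 8 and 9, whichever Kolmogorov numbering is put in place of $\lambda$, some such $\eta$ requires $\Omega(k)$ learners. The same holds for decreasing learners and $\rho$.
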